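\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vlb}{V_{\mathrm{LB}}}
\newcommand{\Vub}{V_{\mathrm{UB}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Verifying Logarithmic Certificates for Stochastic Dynamical Systems Using Fewer Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verifying Logarithmic Certificates Using Fewer Points}
\institute{}
\maketitle

\begin{abstract}
We study how many states must be inspected to verify a logarithmic reach-avoid supermartingale (logRASM) for a discrete-time stochastic system. The discretization theorem of Badings, Koops, Junges and Jansen charges each grid cell a slack linear in its size and requires every cell to pass. In dimension $d$, a certificate that decreases by about $\eps$ per step therefore takes on the order of $\eps^{-d}$ cells. We strengthen this theorem in two ways: the slack may be quadratic in a Hellinger distance, and cells may fail within an explicit budget. For full-rank additive triangular noise, $O((\eps^{-1}\log\eps^{-1})^{d/2})$ cells then suffice. For noise that spreads over $s$ dimensions, $O(\eps^{-\alpha}\log\delta^{-1})$ random points suffice for confidence $1-\delta$, where $\alpha=\max\{d-s,\,d/(s+1)\}$. We prove lower bounds that match the exponent $d/2$ and, for every integer $s$, the exponent $\alpha$. We also give instances to which our first bound applies, but on which every discrete logRASM needs $\Omega(\eps^{-3d/2})$ cells.
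\end{abstract}

\section{Introduction}

Learned policies are increasingly used to control nonlinear systems that are subject to noise. Before deploying such a policy, one wants a proof that it reaches a target and avoids unsafe states with a prescribed probability $\rho$. This paper is about the cost of such proofs for discrete-time systems with a continuous state space.

\paragraph{Logarithmic certificates.}
A reach-avoid supermartingale (RASM)~\cite{ZLHC} is a nonnegative function of the state that is small initially, large on unsafe states, and decreasing in expectation. Badings et al.~\cite{BKJJ} introduced its logarithmic form, the logRASM, and used it to verify thresholds up to $\rho=0.999999$. Their main theorem reduces the logRASM conditions to finitely many inequalities on a grid.

\paragraph{Challenges in verifying logRASMs.}
That theorem subtracts a slack $\tau K$ in a cell of size $\tau$, where $K$ is a product of Lipschitz constants. A single failing cell invalidates the check. If the certificate decreases by about $\eps$ per step, the grid thus has on the order of $\eps^{-d}$ points, and each point requires an integral over the noise. Sampling-based verification of stochastic barrier certificates has the same exponent~\cite{SLSZ}.

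\paragraph{Our approach.}
We use the noise to weaken both requirements.
\begin{enumerate}
\item \textbf{Second-order slack.} At each grid point, we evaluate a slightly higher exponential moment. Strict convexity then pays for the first-order change of the transition law across the cell. The policy and the certificate need not be differentiable.
\item \textbf{Repairing violations.} Where the decrease fails, we raise the certificate. This costs little at other states if the noise makes it unlikely to land in the raised region.
\end{enumerate}

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) holds under the assumptions of~\cite{BKJJ} and contains their discretization theorem as a special case. For full-rank additive triangular noise, it halves the exponent of $1/\eps$ in the grid size, up to a logarithm (Corollary~\ref{cor:grid}). With random points, the exponent falls to $d-s$ for noise of integer dimension $s<d$, and to $d/(d+1)<1$ for full-dimensional noise (Theorem~\ref{thm:sample}). The guarantee still covers all initial states and an unbounded horizon. Theorem~\ref{thm:lower} gives the corresponding lower bounds. It also shows that no choice of certificate lets the earlier theorem match our grid size.

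\section{Problem Statement}

We use the model of~\cite{BKJJ}.

\begin{definition}[DTSS]
A \emph{discrete-time stochastic system} has a state space $\X\subseteq\R^d$, initial states $\X_0\subseteq\X$, an action space $\U$, a noise space $\Noise$ with a probability measure $\mu$, and a transition function $f\colon\X\times\U\times\Noise\to\X$. Under a policy $\pi\colon\X\to\U$, it evolves by $x_{t+1}=f(x_t,\pi(x_t),\omega_t)$ with independent $\omega_t\sim\mu$.
\end{definition}

All sets are Borel subsets of Euclidean spaces, $\X$ and $\Noise$ are compact, and $f$ and $\pi$ are Lipschitz. We rescale so that $\X\subseteq[0,1]^d$. Lipschitz constants $L_\pi$, $L_V$ and $L_f$ refer to the $1$-norm, the last one in $(x,u)$ for fixed $\omega$. The open balls $B(y,r)$ and the distance $\dist$ refer to the $\infty$-norm. We put $F(x,\omega)=f(x,\pi(x),\omega)$ and write $P_x$ for the law of $F(x,\omega)$.

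\begin{definition}[Reach-avoid specification]
Let $\X_T\subsetneq\X$ be a target set, $\X_U\subseteq\X$ an unsafe set, and $\rho\in(0,1)$. The specification $\langle\X_T,\X_U,\rho\rangle$ is \emph{satisfied} if, from each state of $\X_0$, the system reaches $\X_T$ without having visited $\X_U$ with probability at least $\rho$.
\end{definition}

Throughout, $\lambda=\log\frac1{1-\rho}$. For continuous $V\colon\X\to\R$, we define
\[
G_V(x)=\log\int e^{V}\,dP_x .
\]

\begin{problem}
Given a DTSS, a policy and a candidate certificate, verify the specification while evaluating such integrals at as few states $x$ as possible.
\end{problem}

\section{Verifying Reach-Avoid Specifications Using logRASMs}

This section recalls the results we build on. A \emph{RASM} is a continuous $W\ge0$ with $W\le1$ on $\X_0$ and $W\ge e^\lambda$ on $\X_U$, such that for some $\eps>0$ we have $\int W\,dP_x\le W(x)-\eps$ whenever $x\notin\X_T$ and $W(x)<e^\lambda$.

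\begin{definition}[logRASM~\cite{BKJJ}]
A continuous $V\colon\X\to\R$ is a \emph{logRASM} if:
\begin{enumerate}
\item \emph{Initial condition:} $V\le0$ on $\X_0$;
\item \emph{Safety condition:} $V\ge\lambda$ on $\X_U$;
\item \emph{Expected decrease condition:} for some $\eps>0$, we have $G_V(x)\le V(x)-\eps$ whenever $x\notin\X_T$ and $V(x)<\lambda$.
\end{enumerate}
It has \emph{margins} $(\eps,\eta)$ if the third condition holds with this $\eps$ and $V\le-\eta$ on $\X_0$.
\end{definition}

If $V$ is a logRASM, then $e^V$ is a RASM~\cite[Lemma~2]{BKJJ}. If a RASM exists, the specification is satisfied (\cite{ZLHC}; see~\cite[Theorem~1]{BKJJ}). The margin $\eta$ leaves a factor $e^\eta$ of room in the failure probability.

\subsection{Verifying logRASMs by Discretization}

A \emph{discretization} is a finite set $Z\subseteq\X$ with mesh sizes $\tau_z>0$ whose cells $C_z=\{x\in\X:\|x-z\|_\infty\le\tau_z/d\}$ cover $\X$. For Lipschitz $V$, let $K=L_VL_f(L_\pi+1)$. Each map $x\mapsto V(F(x,\omega))$ is $K$-Lipschitz, and hence so is $G_V$.

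Let $\Vlb(z)\le V\le\Vub(z)$ on $C_z$. Then $V$ is a \emph{discrete logRASM} if $\Vub(z)\le0$ for cells meeting $\X_0$, $\Vlb(z)\ge\lambda$ for cells meeting $\X_U$, and
\begin{equation}\label{eq:old}
G_V(z)<\Vlb(z)-\tau_zK
\end{equation}
for all $z$ with $C_z\not\subseteq\X_T$ and $\Vlb(z)<\lambda$.

\begin{theorem}[{\cite[Theorem~2]{BKJJ}}]\label{thm:old}
The exponential of a discrete logRASM is a RASM.
\end{theorem}

\subsection{The Cost of the Discretization}

The initial and safety conditions concern $V$ alone. Only~\eqref{eq:old} involves the policy, the dynamics and the noise. It forces $\tau_z<(V(z)-G_V(z))/K$. A region of fixed volume on which the decrease is of order $\eps$ therefore takes on the order of $(K/\eps)^d$ cells. Moreover, if the decrease truly fails at some state, no refinement helps, however small the failing region is.

\section{Relaxed Discrete logRASMs}

We introduce the two relaxations separately and then combine them.

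\subsection{Second-Order Slack}

The Hellinger distance is given by $\Hel(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}[proof in App.~\ref{pf:hel}]\label{lem:hel}
Let $P,Q$ be probability measures, let $V$ be bounded and measurable, and let $\beta\in(1,2]$. If $e^{\beta V}\le\Gamma\int e^{\beta V}dP$ holds $(P+Q)$-almost everywhere, then
\[
\log\int e^V dQ\;\le\;\frac1\beta\log\int e^{\beta V}dP+\frac{3\Gamma}{\beta-1}\,\Hel(P,Q)^2 .
\]
\end{lemma}

\begin{definition}[Cell bound]
A number $\overline G(z)$ is a \emph{cell bound} for $V$ at $z$ if at least one of the inequalities
\begin{align}
\overline G(z)&\ge G_V(z)+\tau_zK,\label{eq:first}\\
\overline G(z)&\ge \frac1\beta\,G_{\beta V}(z)+\frac{3\Gamma_z}{\beta-1}\,\sup_{x\in C_z}\Hel(P_x,P_z)^2\label{eq:second}
\end{align}
holds. Here $\beta\in(1,2]$, and $\Gamma_z\ge\exp\big(\beta V(F(x,\omega))-G_{\beta V}(z)\big)$ for all $x\in C_z$ and $\omega\in\Noise$.
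\end{definition}

In either case $G_V\le\overline G(z)$ on $C_z$, by Lipschitz continuity or by Lemma~\ref{lem:hel}. Each option takes one integral, at the point $z$.

\subsection{Repairing Violations}

Define the \emph{tilted law} $\nu_x(dy)=e^{V(y)-G_V(x)}P_x(dy)$. It is a probability measure, and for every continuous $h$ we have
\begin{equation}\label{eq:tilt}
G_{V+h}(x)=G_V(x)+\log\int e^h\,d\nu_x .
\end{equation}

\begin{lemma}\label{lem:repair}
Let $V$ and $h\ge0$ be continuous, with $V+h\le0$ on $\X_0$ and $V\ge\lambda$ on $\X_U$. Let $\kappa'<\kappa$. Suppose that every $x\notin\X_T$ with $V(x)+h(x)<\lambda$ satisfies
\[
G_V(x)\le V(x)+h(x)-\kappa\qquad\text{and}\qquad\log\int e^h\,d\nu_x\le\kappa'.
\]
Then $V+h$ is a logRASM.
\end{lemma}
\begin{proof}
The initial and safety conditions are immediate. Adding the two inequalities and using~\eqref{eq:tilt} gives an expected decrease of $\kappa-\kappa'$. \qed
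\end{proof}

To bound the cost of a repair, we measure how much $\nu_x$ can concentrate.

\begin{definition}[Spread]
Let $s\in[0,d]$ and $M>0$. The function $V$ has \emph{spread} $(s,M)$ if $\nu_x(B(y,r))\le Mr^s$ for all $x\in\X$, $y\in\R^d$ and $r>0$.
\end{definition}

In every DTSS, every $V$ has spread $(0,1)$. Larger values of $s$ come from the noise, as we show in Sect.~\ref{sec:constants}.

\subsection{Conditions on the Discretization}

For each $z$ with $C_z\not\subseteq\X_T$, let $\underline V(z)$ be a lower bound for $V$ on $C_z\setminus\X_T$. Call such a point \emph{active} if $\underline V(z)<\lambda$. Given $\kappa>0$ and cell bounds, the \emph{defect} of an active point is
\[
\Delta_z=\max\{0,\ \overline G(z)+\kappa-\underline V(z)\}.
\]
All other points have defect $0$. Let $\Delta=\max_z\Delta_z$.

\begin{definition}[Relaxed discrete logRASM]
A Lipschitz function $V$ with spread $(s,M)$ is a \emph{relaxed discrete logRASM} if, for some such bounds and some $\kappa>0$:
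\begin{enumerate}
\item \emph{Initial condition:} $V\le-\Delta$ on $\X_0$;
\item \emph{Safety condition:} $V\ge\lambda$ on $\X_U$;
\item \emph{Defect budget:}
\begin{equation}\label{eq:budget}
M\sum_{z\in Z}\big(e^{\Delta_z}-1\big)(\tau_z/d)^s<e^\kappa-1 .
\end{equation}
\end{enumerate}
\end{definition}

We can now state the main result.

\begin{theorem}[proof in App.~\ref{pf:main}]\label{thm:main}
If $V$ is a relaxed discrete logRASM, then $\exp(V+h)$ is a RASM for some continuous $h\colon\X\to[0,\Delta]$, so the specification is satisfied. Every discrete logRASM is a relaxed discrete logRASM on the same discretization, with $\Delta=0$.
\end{theorem}

The proof raises $V$ by $\Delta_z$ on each cell and uses~\eqref{eq:budget} to apply Lemma~\ref{lem:repair}. If $\Delta=0$, then $h=0$, and the conclusion is exactly that of Theorem~\ref{thm:old}. If $s>0$, the budget also admits small cells on which $V$ increases in expectation. Such states are called \emph{hard violations} in~\cite{BKJJ}, where they force a new round of training.

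\section{Verification with Fewer Points}

We now quantify what each relaxation saves.

\subsection{Constants for Additive Noise}\label{sec:constants}

The purpose of logRASMs is to avoid factors of order $e^\lambda$. The next lemma shows that $M$ and $\Gamma_z$ need not bring such factors back: they can be polynomial in $L_V$.

\begin{lemma}[proof in App.~\ref{pf:constants}]\label{lem:constants}
Let $f(x,u,\omega)=g(x,u)+\Sigma\omega$, where $\Sigma\in\R^{d\times p}$ has rank $p$ and $\omega\in[-1,1]^p$ has independent coordinates with the triangular density $\varphi(t)=\max\{0,1-|t|\}$. Let $V$ be Lipschitz, and put $A=\|\Sigma\|_1L_V$ and $\sigma=\min_{\|\omega\|_\infty=1}\|\Sigma\omega\|_\infty$.
\begin{enumerate}
\item $V$ has spread $\big(p,\,(2(A+2)/\sigma)^p\big)$.
\item $V(F(x',\omega))-G_V(x)\le K\|x-x'\|_1+2p\log(A+2)$ for all $x,x',\omega$.
\item Let $p=d$ and $J=\|\Sigma^{-1}\|_1L_f(L_\pi+1)$. If $J\|x-x'\|_1\le t$ with $t\in(0,1]$, then $\Hel(P_x,P_{x'})^2\le d\,t^2\big(3+2\log\frac1t\big)$.
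\end{enumerate}
\end{lemma}

\subsection{Coarser Grids}

Applying Lemma~\ref{lem:hel} in the reverse direction shows that a valid certificate, after rescaling, passes the test based on~\eqref{eq:second}.

\begin{theorem}[proof in App.~\ref{pf:grid}]\label{thm:grid}
Let $V$ be a Lipschitz logRASM with margins $(\eps,\eta)$, where $0<\eps\le\eta\le\min\{1,\lambda\}$. Suppose that a discretization and a number $\Gamma$ satisfy
\begin{equation}\label{eq:gridhyp}
e^{V(F(x',\omega))-G_V(x)}\le\Gamma
\qquad\text{and}\qquad
\Hel(P_x,P_z)^2\le\frac{\eps\eta}{180\lambda\Gamma}
\end{equation}
for all $z\in Z$, $x,x'\in C_z$ and $\omega\in\Noise$. Let $\beta=\sqrt{1+\eta/(2\lambda)}$. Then $V'=(V+\eta)/\beta^2$ is a relaxed discrete logRASM with $\Delta=0$, using~\eqref{eq:second} with $\Gamma_z=\Gamma$. This remains true if the right-hand side of~\eqref{eq:second} and the infimum of $V'$ on $C_z\setminus\X_T$ are each bounded with an error of up to $\eps/8$.
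\end{theorem}

The value $\Gamma=e^{\max V-\min V}$ is always admissible. So if $x\mapsto P_x$ is Lipschitz in Hellinger distance, a mesh of order $\sqrt\eps$ suffices. Triangular noise costs an extra logarithm.

\begin{corollary}[proof in App.~\ref{pf:grid}]\label{cor:grid}
In the setting of Lemma~\ref{lem:constants} with $p=d$, condition~\eqref{eq:gridhyp} holds on a discretization with
\[
O\big((\eps^{-1}\log(2/\eps))^{d/2}\big)
\]
cells. For fixed $d$, the implied constant can be bounded in terms of $J$, $\lambda/\eta$ and $\max V-\min V$ alone. It can also be bounded by a polynomial in $J$, $\lambda/\eta$, $A$ and $K$.
\end{corollary}

\begin{remark}
The saving is not lost in computing $\underline V$. For fixed $L_V$, all lower bounds together take $O(\eps^{-d})$ evaluations of $V$. This is the cost of a \emph{single} integral computed to accuracy $O(\eps)$ by partitioning a $d$-dimensional noise space.
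\end{remark}

\subsection{Random Points}

With repairs, we can drop the cells and the slack altogether. Let $Y$ be the closure of $\X\setminus\X_T$. Let $m$ be the image of the uniform law on $[0,1]^d$ under a Borel map that sends each point to a nearest point of $Y$ in the $\infty$-norm. The \emph{violation set} is
\[
E=\{x\in Y: V(x)<\lambda\text{ and }G_V(x)>V(x)-\eps\}.
\]

\begin{theorem}[proof in App.~\ref{pf:sample}]\label{thm:sample}
Let $\eps>0$ and $\eta\in(0,1]$. Let $V$ be Lipschitz with spread $(s,M)$, with $V\le-\eta$ on $\X_0$ and $V\ge\lambda$ on $\X_U$. Put $\Lambda=\max\{1,d(K+L_V)\}$ and
\[
n=2^d\max\{(\Lambda/\eta)^d,\,n_0\},\qquad
n_0=\begin{cases}
3^sM\,(4\Lambda/\eps)^{d-s}&\text{if }s<d-1,\\[2pt]
(2\cdot3^sM\Lambda/\eps)^{d/(s+1)}&\text{if }s\ge d-1.
\end{cases}
\]
If $m(E)\le1/n$, then $\exp(V+h)$ is a RASM for some continuous $h\colon\X\to[0,\eta]$.
\end{theorem}

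The idea is that a deep violation is surrounded by a large ball of violations. A covering argument then converts the bound on $m(E)$ into a bound on $\int h\,d\nu_x$ that holds for all $x$ at once. With the other parameters fixed,
\[
n=O(\eps^{-\alpha}),\qquad \alpha=\max\Big\{d-s,\ \frac d{s+1}\Big\}.
\]
The threshold $\rho$ does not appear in $n$. For fixed $L_\pi$ and fixed dynamics as in Lemma~\ref{lem:constants}, we have $n=O\big((1+L_V)^d(\eta^{-d}+\eps^{-\alpha})\big)$. The power of $L_V$ is thus the same as for the grid of Theorem~\ref{thm:old}.

\begin{corollary}\label{cor:sample}
Let $V$ and $n$ be as in Theorem~\ref{thm:sample}, and let $\delta\in(0,1)$. Draw $\lceil n\log(1/\delta)\rceil$ independent points from $m$, and accept if none lies in $E$.
\begin{enumerate}
\item If $V$ is a logRASM with margins $(\eps,\eta)$, the test always accepts.
\item If the specification is violated, the test accepts with probability at most $\delta$.
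\item For any family of at most $2^b$ such pairs $(\pi,V)$ with common constants, there is one fixed set of at most $\lceil n(b+1)\rceil$ points on which the test rejects every pair that violates the specification.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $E$ is open in $Y$ and misses the dense subset $\X\setminus\X_T$, so it is empty. In the second case, $m(E)>1/n$ by Theorem~\ref{thm:sample}, so $N$ points all miss $E$ with probability at most $e^{-N/n}$. The third claim follows from a union bound, since $2^be^{-(b+1)}<1$. \qed
\end{proof}

\begin{example}
Except for the clipped \texttt{pendulum}, the benchmark dynamics in~\cite[App.~C.1]{BKJJ} have the form of Lemma~\ref{lem:constants}, leaving aside successors that exit $\X$. For their dimensions, the exponents of $1/\eps$ are as follows, up to logarithms.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $(d,p)$ & Theorem~\ref{thm:old} & Corollary~\ref{cor:grid} & Corollary~\ref{cor:sample}\\\hline
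\texttt{linear-sys}, \texttt{collision-avoid} & $(2,2)$ & $2$ & $1$ & $2/3$\\
\texttt{triple-integrator} & $(3,3)$ & $3$ & $3/2$ & $3/4$\\
\texttt{planar-robot} & $(3,2)$ & $3$ & -- & $1$\\
\texttt{drone4D} & $(4,2)$ & $4$ & -- & $2$
\end{tabular}
\end{center}
\end{example}

\section{Lower Bounds}

We compare our bounds with arbitrary verifiers that use point evaluations and Lipschitz constants. These verifiers need not produce a RASM.

\begin{definition}[Point verifier]
A \emph{point verifier} is given the DTSS, the specification, $\eps$, and valid constants $L_\pi,L_V,s,M$. It is promised that $V\le-1$ on $\X_0$ and $V\ge\lambda$ on $\X_U$. It adaptively queries states $x$ and receives $(\pi(x),V(x),G_V(x))$. It is \emph{correct} if it accepts with probability at least $2/3$ when $V$ is a logRASM with margins $(\eps,1)$, and with probability at most $1/3$ when the specification is violated.
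\end{definition}

\begin{theorem}[proof in App.~\ref{pf:lower}]\label{thm:lower}
Fix $d\ge1$ and $\rho\in(0,1)$. For all sufficiently small $\eps$, each of the following holds on a family of instances with $L_f=L_\pi=1$.
\begin{enumerate}
\item The DTSS is a fixed system as in Lemma~\ref{lem:constants} with $p=d$, and $\max V-\min V=\lambda+2$. Every correct deterministic point verifier needs $\Omega(\eps^{-d/2})$ queries in the worst case, even if it knows $V$. Moreover, for the policy $\pi\equiv0$, the function $V$ is a logRASM with margins $(\eps,1)$, but every discrete logRASM needs $\Omega(\eps^{-3d/2})$ cells.
\item For each integer $s\in[0,d]$, with $L_V$ and $M$ independent of $\eps$, every correct point verifier needs $\Omega(\eps^{-\alpha})$ queries in the worst case.
\item For each $s\in[0,d-1]$, with $L_V$ and $M$ independent of $\eps$, every correct deterministic point verifier needs $\Omega(\eps^{-d})$ queries in the worst case, even if it knows $V$.
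\end{enumerate}
\end{theorem}

Part~1 matches the first form of Corollary~\ref{cor:grid} up to the logarithm. It also gives a nearly cubic gap in grid size between Theorems~\ref{thm:old} and~\ref{thm:main}, whichever certificate is used for the former. Part~2 matches Corollary~\ref{cor:sample} up to a factor independent of $\eps$. Part~3 shows that, for degenerate noise, a point verifier needs randomness to beat the exponent $d$.

\subsection*{Discussion and Limitations}

(1)~Our results bound numbers of points. We have not run experiments. The constants are not optimized and grow as the noise amplitude shrinks, so we make no claim about run times on the benchmarks.
(2)~The improved exponents are for a fixed initial margin $\eta>0$. Theorem~\ref{thm:main} itself needs no such margin when $\Delta=0$.
(3)~The guarantee of Theorem~\ref{thm:main} is deterministic. That of Corollary~\ref{cor:sample} is statistical, and its fixed point set is not explicit.
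(4)~In part~1 of Theorem~\ref{thm:lower}, $L_V$ grows as $\eps\to0$. In the case $s=d$ of part~2, the noise law depends on $\eps$. Smaller exponents are not excluded when both $L_V$ and a full-dimensional noise law are fixed.

\section{Related Work}

Grid-based verification of neural supermartingales was developed in~\cite{LZCH,ZLHC}, and~\cite{BKJJ} is the closest work to ours. Other verifiers inspect the networks through linear relaxations~\cite{MCL} or SMT solving~\cite{AEGPR}; our query lower bounds do not apply to them. Recent converse theorems show that suitable certificates exist~\cite{AGIR,XO,Xue}, whereas we ask how many points it takes to check one. The monitors of~\cite{GHKYZ} detect violations along a single execution and control the rate of false alarms.

Standard error bounds for finite abstractions are linear in the mesh size~\cite{SA13}, and higher orders are available for smooth kernels~\cite{SA12}. Our closed loop need only be Lipschitz in the state. For discounted dynamic programming with additive error, Chow and Tsitsiklis~\cite{CT} prove lower bounds by perturbing the model between query points, a method we follow. Rust~\cite{Rust} shows in that setting that randomization helps when transitions have densities. The scenario approach of~\cite{SLSZ} also uses random points, but needs on the order of $(L/\eps)^d$ of them for a Lipschitz constant $L$, since it rules out violations everywhere.

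\subsection*{Changes of Measure and Small Violation Sets}

Trading a higher moment for a change of measure is the idea behind Wang's Harnack inequality~\cite{Wang} and the R\'enyi bounds of~\cite{ACD}. The R\'enyi divergences needed there are infinite between distinct translates of compactly supported noise. Lemma~\ref{lem:hel} instead uses the standard comparison of means through variance and Hellinger distance, which also underlies second-order bounds in reinforcement learning~\cite{WOAKS}.

For deterministic systems, Lyapunov functions that fail on a small set are studied in~\cite{LLZ}, and sampling bounds on that set in~\cite{BTMSS}. Munos~\cite{Munos} controls errors in dynamic programming by averaged residuals under density assumptions. Xue's converse theorem~\cite{Xue} absorbs an exceptional set of small volume into a margin, at a cost proportional to the range of the certificate. For a RASM, this range is in general of order $1/(1-\rho)$ or more. The tilted law avoids that factor, and our covering argument also handles noise without a density.

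\section{Conclusion}

We strengthened the discretization theorem for logRASMs by allowing a second-order slack and a budget of violations. The first relaxation halves the exponent of the grid size for regular full-rank noise. The second yields a sampling test whose exponent is optimal for every integer spread dimension. Natural next steps are to combine the two in a single randomized test and to evaluate them within a learner-verifier loop.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hel}}\label{pf:hel}

Adding a constant to $V$, we may assume $\int e^{\beta V}dP=1$. Then $\Gamma\ge1$, and $e^V\le\Gamma$ almost everywhere. Put $T=e^V-1$ and $S=(\int T^2dP)^{1/2}$. For $0<\xi\le\Gamma$ we have $\xi^{\beta-2}\ge\Gamma^{\beta-2}\ge1/\Gamma$, so Taylor's theorem gives
\[
(1+T)^\beta\ge1+\beta T+\frac{\beta(\beta-1)}{2\Gamma}\,T^2 .
\]
Integrating against $P$ yields $\int T\,dP\le-\frac{\beta-1}{2\Gamma}S^2$.

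Let $p,q$ be the densities of $P,Q$ with respect to $P+Q$, and write $\Hel=\Hel(P,Q)$. We have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy--Schwarz and $T\le\Gamma$,
\[
\int T\,dQ\le-\frac{\beta-1}{2\Gamma}S^2+2S\Hel+\Gamma\Hel^2
\le\frac{2\Gamma}{\beta-1}\Hel^2+\Gamma\Hel^2\le\frac{3\Gamma}{\beta-1}\Hel^2 ,
\]
where the second step maximizes over $S$. Finally, $\log\int e^VdQ\le\int T\,dQ$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Since~\eqref{eq:budget} is strict, there is a $\vartheta>0$ with
\[
S:=M\sum_{z\in Z}(e^{\Delta_z}-1)(\tau_z/d+\vartheta)^s<e^\kappa-1 .
\]
Let $B_z=B(z,\tau_z/d+\vartheta)$. Choose continuous $\chi_z\colon\X\to[0,1]$ equal to $1$ on $C_z$ and to $0$ outside $B_z$, and put $h=\max_z\Delta_z\chi_z$. Then $0\le h\le\Delta$, so $V+h\le0$ on $\X_0$. Also $e^h-1\le\sum_z(e^{\Delta_z}-1)\mathbf 1_{B_z}$. By the spread bound, every $x$ satisfies
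\[
\log\int e^hd\nu_x\le\kappa':=\log(1+S)<\kappa .
\]
Let $x\notin\X_T$ with $V(x)+h(x)<\lambda$, and take $z$ with $x\in C_z$. Then $\underline V(z)\le V(x)<\lambda$, so $z$ is active, and
\[
G_V(x)\le\overline G(z)\le\underline V(z)+\Delta_z-\kappa\le V(x)+h(x)-\kappa .
\]
By Lemma~\ref{lem:repair}, $V+h$ is a logRASM, so its exponential is a RASM.

Now let $V$ be a discrete logRASM. Use the spread $(0,1)$, the lower bounds $\underline V=\Vlb$, and equality in~\eqref{eq:first}. Let $\kappa>0$ be the smallest gap in~\eqref{eq:old} over the finitely many active points, or $\kappa=1$ if there are none. Then all defects vanish and the three conditions hold. \qed

\subsection{Proof of Lemma~\ref{lem:constants}}\label{pf:constants}

Fix $x$. The function $v(\omega)=V(F(x,\omega))$ is $A$-Lipschitz. Hence, for every $\omega$,
\[
e^{G_V(x)}\ge e^{v(\omega)}\prod_{i=1}^pI(\omega_i),\qquad I(t)=\int\varphi(t')e^{-A|t'-t|}\,dt'.
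\]
For $t,u\in[0,1]$, concavity of $\varphi$ on $[-1,1]$ gives
\[
\varphi(t-u)\ge(1-u)\varphi(t)+u\varphi(t-1)=(1-u)(1-t)+ut .
\]
Multiplying by $e^{-Au}\ge(1-u)^A$ and integrating over $u\in[0,1]$, we obtain
\[
I(t)\ge\frac{1-t}{A+2}+\frac{t}{(A+1)(A+2)} .
\]
By symmetry, $I(t)\ge\varphi(t)/(A+2)$ and $I(t)\ge(A+2)^{-2}$ on all of $[-1,1]$.

\textbf{(1)} The law $\nu_x$ is the image under $F(x,\cdot)$ of the density $e^{v(\omega)-G_V(x)}\prod_i\varphi(\omega_i)$. By the first bound on $I$, this density is at most $(A+2)^p$. The preimage of $B(y,r)$ has diameter at most $2r/\sigma$ in the $\infty$-norm, and thus volume at most $(2r/\sigma)^p$.

\textbf{(2)} The second bound on $I$ gives $v(\omega)-G_V(x)\le2p\log(A+2)$. Moreover, $V(F(x',\omega))\le v(\omega)+K\|x-x'\|_1$.

\textbf{(3)} Consider $\varphi$ and its translate by $a\in(0,1]$. They differ by at most $a$ everywhere. On $[-1+a,1-a]$, the squared difference of their square roots is at most $a^2/\varphi$, which integrates to $2a^2\log\frac1a$. The rest of their supports has length $3a$, and there the squared difference is at most $a$. So their squared Hellinger distance is at most $a^2(3+2\log\frac1a)$, which is increasing on $(0,1]$.

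Up to a common invertible affine map, $P_x$ and $P_{x'}$ are $\mu$ and a translate of $\mu$ by a vector whose coordinates have absolute value at most $t$. The quantity $1-\Hel^2/2$ is multiplicative over products, so $\Hel^2$ is subadditive. The claim follows. \qed

\subsection{Proofs of Theorem~\ref{thm:grid} and Corollary~\ref{cor:grid}}\label{pf:grid}

Put $U=V+\eta$, so that $V'=U/\beta^2$ and $\beta V'=U/\beta$. We have $\beta^2\le3/2$, $\beta^2\lambda=\lambda+\eta/2$, and
\[
\beta-1=\frac{\eta}{2\lambda(\beta+1)}\ge\frac{\eta}{5\lambda}.
\]
Thus $V'\le0$ on $\X_0$ and $V'\ge\lambda$ on $\X_U$. By~\eqref{eq:gridhyp}, every $z$ satisfies
\begin{equation}\label{eq:twelve}
\frac{3\Gamma}{\beta-1}\sup_{x\in C_z}\Hel(P_x,P_z)^2\le\frac{\eps}{12}.
\end{equation}

We first check that $\Gamma_z=\Gamma$ is admissible for $V'$. Let $\bar U$ be the supremum of $U(F(x,\omega))$ over $x\in C_z$ and $\omega\in\Noise$. Since $U\le\bar U$ holds $P_z$-almost surely,
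\[
\int e^{(U-\bar U)/\beta}dP_z\ge\int e^{U-\bar U}dP_z\ge1/\Gamma ,
\]
as required.

Let $z$ be active, let $i_z$ be the infimum of $V'$ on $C_z\setminus\X_T$, and let $g_z$ be the right-hand side of~\eqref{eq:second} for $V'$. As the lower bound has error at most $\eps/8$, we have $i_z<\lambda+\eps/8$. Take any $x\in C_z\setminus\X_T$ with $V'(x)<\lambda+\eps/8$. Then $U(x)<\lambda+\eta/2+3\eps/16<\lambda+\eta$. Hence $V(x)<\lambda$, and so $G_U(x)\le U(x)-\eps$.

Apply Lemma~\ref{lem:hel} to the function $U/\beta$ with $P=P_x$ and $Q=P_z$. Its hypothesis holds by~\eqref{eq:gridhyp}. With~\eqref{eq:twelve}, it gives $G_{U/\beta}(z)\le G_U(x)/\beta+\eps/12$. Therefore
\[
g_z\le\frac1\beta G_{U/\beta}(z)+\frac\eps{12}
\le\frac{U(x)-\eps}{\beta^2}+\frac\eps6\le V'(x)-\frac\eps2 .
\]
Taking the infimum over these $x$ gives $g_z\le i_z-\eps/2$. After the two errors of $\eps/8$, the defect of $z$ is still zero for $\kappa=\eps/4$. This proves the theorem.

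For the corollary, put $\xi=180d\lambda\Gamma/(\eps\eta)\ge180$ and $t=(6\xi\log\xi)^{-1/2}$. Then $t^2(3+2\log\frac1t)\le1/\xi$. By Lemma~\ref{lem:constants}(3), every uniform mesh $\tau$ with $J\tau\le t$ satisfies the second part of~\eqref{eq:gridhyp}. The first part holds with $\Gamma=e^{\max V-\min V}$. If $K\tau\le1$, it also holds with $\Gamma=e^2(A+2)^{2d}$, by Lemma~\ref{lem:constants}(2). A maximal $(\tau/d)$-separated subset of $\X$ is a discretization with at most $(1+d/\tau)^d$ points. The two choices of $\Gamma$ give the two stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{pf:sample}

For $y\in Y$, the nearest-point map sends $B(y,r/2)\cap[0,1]^d$ into $B(y,r)$. Hence
\begin{equation}\label{eq:mass}
m(B(y,r))\ge(r/2)^d\qquad\text{for }y\in Y,\ 0<r\le2 .
\end{equation}

\paragraph{The repair.}
Write $a_+=\max\{a,0\}$. For $y\in Y$ and $x\in\X$, define
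\[
h_0(y)=\big(\min\{G_V(y)+\eps,\lambda\}-V(y)\big)_+,\qquad
h(x)=\max_{y\in Y}\big(h_0(y)-\Lambda\|x-y\|_\infty\big)_+ .
\]
Both functions are $\Lambda$-Lipschitz in the $\infty$-norm. We have $h\ge h_0$ on $Y$ and $E=\{h_0>0\}$. If $x\notin\X_T$ and $V(x)+h(x)<\lambda$, then $\min\{G_V(x)+\eps,\lambda\}\le V(x)+h(x)<\lambda$, and so
\begin{equation}\label{eq:repaired}
G_V(x)\le V(x)+h(x)-\eps .
\end{equation}

\paragraph{Its height.}
Let $R=2n^{-1/d}$. Then $R\le\eta/\Lambda\le1$ and $R^d\le1/n_0$. Put $r(y)=h_0(y)/\Lambda$. By Lipschitz continuity, $B(y,r(y))\cap Y\subseteq E$. Since $m(E)\le(R/2)^d$, inequality~\eqref{eq:mass} gives $\min\{r(y),2\}\le R$, and thus $r(y)\le R$. It follows that $h\le\Lambda R\le\eta$, so $V+h\le0$ on $\X_0$.

\paragraph{Its integral.}
Fix $t>0$ and let $Y_t=\{y\in Y:r(y)\ge t\}$. We make the usual Vitali selection. Choose $y_1,y_2,\dots$ successively, with $r_i=r(y_i)$, such that $y_i$ maximizes $r$ over the compact set
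\[
\{y\in Y_t:\|y-y_j\|_\infty\ge r(y)+r_j\text{ for all }j<i\}.
\]
The chosen points are $2t$-separated, so this set is eventually empty. The balls $B(y_i,r_i)$ are disjoint and meet $Y$ only in $E$. By~\eqref{eq:mass}, $\sum_ir_i^d\le R^d$.

Suppose $h(x)>\Lambda t$. Then $h(x)=\Lambda(r(y)-\|x-y\|_\infty)$ for some $y\in Y_t$. Take the first $i$ with $\|y-y_i\|_\infty<r(y)+r_i$. The point $y$ was eligible at step $i$, so $r(y)\le r_i$. Hence $x\in B(y_i,3r_i)$ and $h(x)\le\Lambda r_i$. This shows $h\le\Lambda t+\Lambda\sum_ir_i\mathbf 1_{B(y_i,3r_i)}$. For every $x\in\X$, we conclude that
\[
\int h\,d\nu_x\le\Lambda t+3^sM\Lambda\sum_ir_i^{s+1},\qquad\text{where }t\le r_i\le R .
\]

If $s\ge d-1$, then $\sum_ir_i^{s+1}\le R^{s+1}\le\eps/(2\cdot3^sM\Lambda)$. Letting $t\to0$ gives $\int h\,d\nu_x\le\eps/2$.

If $s<d-1$, take $t=\eps/(4\Lambda)$. Then $R^d\le t^{d-s}/(3^sM)$, so $\sum_ir_i^{s+1}\le t^{s+1-d}R^d\le t/(3^sM)$. Again $\int h\,d\nu_x\le2\Lambda t=\eps/2$.

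Since $0\le h\le1$, we have $e^h\le1+(e-1)h$. Thus $\log\int e^hd\nu_x\le(e-1)\eps/2<\eps$. Together with~\eqref{eq:repaired}, Lemma~\ref{lem:repair} shows that $V+h$ is a logRASM. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

In all constructions, $\X=[0,1]^d$ and $\eps$ is small enough in terms of $d$ and $\rho$. We write $N$ for the worst-case number of queries.

\paragraph{Part 1: the instance.}
Let $w=\sqrt\eps$, $o=(\frac12,\dots,\frac12)$ and $\U=[0,\frac14]$. Let $f(x,u,\omega)=o+ue_1+\omega/4$ with triangular noise. Every $P_x$ has density at most $4^d$. Write $\zeta$ for the first coordinate of the state, and set
\[
\X_0=\{o\},\qquad\X_T=\{\zeta\le\tfrac14+2w\},\qquad\X_U=\{\zeta\ge\tfrac34+w\}.
\]
Let $V$ be $-2$ for $\zeta\le\frac14+w$, $-1$ for $\frac14+2w\le\zeta\le\frac34$, $\lambda$ on $\X_U$, and linear in $\zeta$ in between. Under $\pi\equiv0$, every successor has $V\le-1$, and it has $V=-2$ with probability $8w^2$. Hence $G_V\le-1-8(1-e^{-1})w^2\le-1-\eps$. Since $V\ge-1$ outside $\X_T$, the function $V$ is a logRASM with margins $(\eps,1)$.

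\paragraph{Part 1: deterministic verifiers.}
A correct deterministic verifier accepts this instance after querying a set $Q$. The policy $\pi(x)=\min\{2w,\dist(x,Q)\}$ produces the same answers, so it is accepted too. Under this policy, one step enters $\X_T$ with probability at most $32w^2$ and $\X_U$ with probability at most $8w^2$. Call $x$ \emph{far} if $\dist(x,Q)\ge2w$. From a far state, these probabilities are exactly $0$ and $8w^2$. From any state, the successor fails to be far with probability at most $a=N(16w)^d$.

Suppose $a\le\rho/16$, and let $T$ be the hitting time of $\X_T\cup\X_U$. For all $t\ge0$,
\begin{align*}
\Prob(T=t+2,\ x_T\in\X_T)&\le32aw^2\,\Prob(T>t),\\
\Prob(T=t+2,\ x_T\in\X_U)&\ge(1-a-40w^2)\,8w^2\,\Prob(T>t)\ge4w^2\,\Prob(T>t).
\end{align*}
Summing the second line gives $4w^2\sum_t\Prob(T>t)\le1$. The reach-avoid probability is therefore at most $32w^2+8a<\rho$, which contradicts correctness. So $N>\frac\rho{16}(16w)^{-d}=\Omega(\eps^{-d/2})$.

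\paragraph{Part 1: discrete logRASMs.}
Now let $V$ be \emph{any} discrete logRASM for $\pi\equiv0$. It is nonconstant, and every valid $L_f$ is at least $1$, so $K\ge L_V>0$. The law $P=P_x$ and the value $g=G_V(x)$ do not depend on $x$. Order the cells, and let $\tau(x)$ be the mesh size of the first cell containing $x$.

If $x\notin\X_T$ and $V(x)<\lambda$, then~\eqref{eq:old} gives $V(x)-g>\tau(x)L_V$. Taking $x=o$ shows $g<0$. Consequently,
\[
V(x)-g\ge\min\{\lambda,\tau(x)L_V\}\qquad\text{for all }x\notin\X_T .
\]
By continuity, $V\ge g$ where $\zeta=\frac14+2w$. So $V-g\ge-2wL_V$ on the part of the support of $P$ inside $\X_T$, which has probability $32w^2$. Let $q=P\{x\notin\X_T:\tau(x)>256w^3\}$. Using $e^v-1\ge\max\{v,-1\}$, we get
\[
0=\int(e^{V-g}-1)\,dP\ge q\min\{\lambda,256w^3L_V\}-32w^2\min\{1,2wL_V\}.
\]
Hence $q\le\max\{32w^2/\lambda,\frac14\}=\frac14$. The cells of mesh at most $256w^3$ thus cover probability at least $1-\frac14-32w^2\ge\frac12$. Each has probability $O(w^{3d})$, so there are $\Omega(\eps^{-3d/2})$ of them.

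\paragraph{Part 2: the case $s<d$.}
Write $x=(v,y,\zeta)\in[0,1]^s\times[0,1]^{d-s-1}\times[0,1]$. Let $\omega$ be uniform on $[0,1]^s$, let $\U=[0,\eps]$, and set
\[
f(x,u,\omega)=\big(\omega,\,y,\,(\zeta-\eps+u)_+\big).
\]
Take $\X_0=\{\zeta=1\}$, $\X_T=\{\zeta\le\frac14\}$, $\X_U=\emptyset$ and $V=\zeta-2$. Under every policy, $\nu_x=P_x$, so $V$ has spread $(s,2^s)$. Under $\pi\equiv0$, it is a logRASM with margins $(\eps,1)$.

For $c=(c_y,c_\zeta)\in[0,1]^{d-s-1}\times[\frac12,\frac34]$, let
\[
\pi_c(x)=\min\big\{\eps,\ (2\eps-\|(y,\zeta)-c\|_\infty)_+\big\}.
\]
Start from an initial state with $y=c_y$. Under $\pi_c$, the coordinate $\zeta$ falls by at most $\eps$ per step, and it does not move once it lies in $[c_\zeta,c_\zeta+\eps]$. The target is never reached.

There are $k=\Omega(\eps^{-(d-s)})$ choices of $c$ for which the sets $\{\pi_c>0\}$ are disjoint. On input $\pi\equiv0$, one of these sets is queried with probability at most $N/k$. Until it is queried, the answers for $\pi_c$ are identical. The two acceptance probabilities thus differ by at most $N/k$, which forces $N\ge k/3$.

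\paragraph{Part 2: the case $s=d$.}
Let $k$ be the largest integer with $(8k)^{-(d+1)}\ge8\eps$, and put $\ell=1/k$. Define
\[
S_1=\bigcup_{j=0}^{k-1}[j\ell,\,j\ell+\ell/4],\qquad S=S_1\times[0,1]^{d-1}.
\]
Let $\omega$ be uniform on $S$, so that it has density $4$. Let $\U=[0,\ell/2]$ and $f(x,u,\omega)=\omega+ue_1$. Take $\X_0=S$, $\X_T=\X\setminus S$ and $\X_U=\emptyset$. Write $\zeta$ for the first coordinate of $x$. For each of the $k^d$ points $c\in\{j\ell+\ell/8:0\le j<k\}^d$, put
\begin{align*}
V_c(x)&=-1-\dist(\zeta,S_1)-(\ell/8-\|x-c\|_\infty)_+,\\
\pi_c(x)&=\min\{\ell/2,\ (\ell-\|x-c\|_\infty)_+\}.
\end{align*}
The function $V_c$ is $2$-Lipschitz with values in $[-2,-1]$. It therefore has spread $(d,4e\cdot2^d)$ under every policy.

We claim that under $\pi_c$ it is a logRASM with margins $(\eps,1)$. Let $x\in S$. If $\|x-c\|_\infty<\ell/8$, the action is $\ell/2$, and every successor has $V_c\le-1-\ell/4$. So $G_{V_c}(x)\le V_c(x)-\ell/8\le V_c(x)-\eps$. Otherwise $V_c(x)=-1$, and we distinguish two ranges for the action $u$.
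\begin{itemize}
\item If $u\le\ell/16$, the support of $P_x$ contains $B(c,\ell/16)$. This ball has probability $4(\ell/8)^d$, and $V_c\le-1-\ell/16$ on it.
\item If $u>\ell/16$, consider the event $\omega_1\bmod\ell\in[7\ell/32,\ell/4]$. It has probability $1/8$, and on it the successor has $V_c\le-1-\ell/32$.
\end{itemize}
In both ranges,
\[
G_{V_c}(x)\le-1-(\ell/8)^d(1-e^{-\ell/32})\le-1-\tfrac18(\ell/8)^{d+1}\le-1-\eps ,
\]
which proves the claim. Under $\pi\equiv0$, in contrast, the system never leaves $S$, so the specification is violated.

Outside $B(c,\ell)$, the inputs $(\pi_c,V_c)$ and $(0,V_c)$ both give the answer
\[
\Big(0,\ -1-\dist(\zeta,S_1),\ \log\int e^{V_c}d\mu\Big).
\]
This answer does not depend on $c$, because $B(c,\ell/8)\subseteq S$. Run the verifier for at most $N$ queries with these answers. Each query lies in at most $2^d$ of the balls $B(c,\ell)$, so some ball is hit with probability at most $2^dN/k^d$. Unless it is hit, the runs on the two inputs for this $c$ coincide. Hence $N\ge k^d/(3\cdot2^d)=\Omega(\eps^{-d/(d+1)})$.

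\paragraph{Part 3.}
Write $x=(y,\zeta)\in[0,1]^{d-1}\times[0,1]$. Put $b=2\lambda+4$ and $\gamma=\eps e^{-b}$. The noise consists of a uniform $\omega\in[0,1]^{d-1}$ and an independent jump bit $\xi$ with $\Prob(\xi=1)=\gamma$. Let $\U=[0,\eps]$ and
\[
f(x,u,(\omega,\xi))=\big(\omega,\ (1-\xi)(\zeta-\eps+u)_++\xi\big).
\]
Take $\X_0=\{\zeta=\frac12\}$, $\X_T=\{\zeta\le\frac14\}$, $\X_U=\{\zeta=1\}$ and $V=b(\zeta-\frac12)-1$. Under every policy, $y$ is uniform under $\nu_x$, so $V$ has spread $(s,2^s)$ for all $s\le d-1$. Under $\pi\equiv0$ and outside $\X_T$,
\[
e^{G_V-V}\le e^{-b\eps}+\gamma e^b\le e^{-4\eps}+\eps\le e^{-\eps}.
\]
So $V$ is a logRASM with margins $(\eps,1)$, and a correct deterministic verifier accepts after querying a set $Q$. It then also accepts $\pi(x)=\min\{\eps,\dist(x,Q)\}$.

Fix $a\in(0,1)$ with $\exp(-e^{-b}/(16a))<\rho$, and let $k=\lfloor1/(8\eps)\rfloor$. Suppose that $N\le ak/(6(2\eps)^{d-1})$. Consider the layers $\zeta\in(\frac14+(j-1)\eps,\frac14+j\eps]$ for $1\le j\le k$. Each query is at distance less than $\eps$ from at most three layers. So at least $k/2$ layers have at most $6N/k$ queries at distance less than $\eps$. Call these layers \emph{sparse}.

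Run the system under $\pi$ with all jumps suppressed, and let $T\le\infty$ be the hitting time of $\X_T$. The true reach-avoid probability is $\Exp(1-\gamma)^T$. Without jumps, $\zeta$ is nonincreasing with steps of at most $\eps$, so it visits every layer before reaching the target. It moves only when $\dist(x,Q)<\eps$. At each time $t\ge1$, the component $y_t$ is uniform and independent of $\zeta_0,\dots,\zeta_t$. In a sparse layer, the conditional probability of moving is therefore at most $(2\eps)^{d-1}\,6N/k\le a$.

Given the history of $\zeta$ up to entering a sparse layer, the time spent there thus stochastically dominates a geometric variable $D\ge1$ with parameter $a$. This variable satisfies
\[
\Exp(1-\gamma)^D=\frac{a(1-\gamma)}{a+\gamma-a\gamma}\le\frac a{a+\gamma}.
\]
Conditioning layer by layer gives $\Exp(1-\gamma)^T\le(1+\gamma/a)^{-k/2}$. As $\eps\to0$, this bound tends to $\exp(-e^{-b}/(16a))<\rho$. So for small $\eps$ the accepted policy violates the specification, a contradiction. Hence $N>ak/(6(2\eps)^{d-1})=\Omega(\eps^{-d})$. \qed

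\end{document}
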